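# Label-Only Inversion of Nearest-Template Classifiers via Boundary Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-only model inversion tries to recover private data from a classifier that reveals only its decisions. The boundary-repulsion attack of Kahla et al. searches for the center of a class, but it needs a starting point in that class and has no recovery guarantee. We prove that complete inversion is possible for nearest-template classifiers, which store one private vector for each of $k$ classes. We assume noiseless queries at arbitrary points of the $d$-dimensional embedding space.

Given one template, our attack recovers all the others to accuracy $\varepsilon$ from $\widetilde O(kd)$ labels. This holds for every $\gamma$-separated set of templates in the unit ball, with logarithmic dependence on $1/\gamma$ and $1/\varepsilon$, and is optimal up to logarithmic factors. With no known template, we recover all decision regions exactly in polynomial time, provided the templates are integer vectors with no three on a line and no four on a circle. Both attacks are randomized and find classes of exponentially small volume. The same method reconstructs any $k$ points of the unit sphere from $O(k\log k)$ nearest-neighbor queries, in every dimension.

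## 1. Introduction

Recognition systems often store one *template* per identity and answer a query with the name of the closest template. Cosine classifiers for faces [4], prototypical networks [5] and exact vector search all follow this rule. A template is private data: it may be a class mean, a learned representative, or the embedding of a single photograph. Model inversion (MI) attacks [2, 3] ask how much of such data can be recovered by querying the system.

Kahla, Chen, Just and Jia [1] showed experimentally that hiding confidence scores does not stop inversion. Their attack samples inputs until one lands in the target class, then moves it away from the decision boundary using labels queried on a sphere. Their analysis concerns the direction of one expected step.

Two obstacles separate this from a recovery guarantee. First, a class may occupy an exponentially small region that sampling will not find. Second, the center of a class need not be its template. For templates $0,1,10$ on a line, the middle class is the interval $[0.5,5.5]$, whose center is $3$.

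We overcome both obstacles by treating the boundary as a mirror. From a known template, follow a random ray until the label changes, and reflect the template in the wall just found. The image is another template. The difficulty is to show that a few rays per class reach *every* class, although individual walls may be almost impossible to hit. We use two facts: parallel rays from all the templates form a spanning tree, and each wall subtends the same angle at the two templates it separates.

Our contributions are as follows.

1. We prove that random rays cross every cut of the set of classes with total probability at least $1/2$, for all distinct templates in every dimension (Theorem 1).
2. We invert every bounded, separated set of templates from labels and one known template, with a nearly optimal number of queries (Theorem 2 and Proposition 5).
3. We remove the known template, at polynomial cost, for integer templates with no three collinear and no four concyclic (Theorem 3).
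4. When the oracle returns the nearest point itself, we obtain randomized query bounds that are near-linear on the sphere and polynomial on the Boolean cube (Theorem 4).

## 2. Related Work

**Inversion and Extraction from Labels.** Lowd and Meek [6] recover a binary linear classifier by line searches, and we measure a single wall in essentially their way. Carlini et al. [7] extract ReLU networks from labels, while noting that their attack can fail on adversarially constructed networks. Dickerson, Eppstein and Goodrich [8] approximately clone planar Voronoi diagrams from labels. Goldberg and Marmolejo-Cossío [9] learn convex partitions efficiently when the dimension or the number of regions is constant. We know of no earlier worst-case polynomial bound for inverting nearest-template classifiers when both grow.

**Reconstruction from Nearest Neighbors.** A stronger oracle returns the nearest hidden point. For this oracle, Prabhu and Woodruff [10] use $O(k^{d/2})$ queries on the sphere, and $\exp(\widetilde O(\sqrt{d\log k}))$ queries in two rounds on the cube. Black and So [11] give a deterministic algorithm for general compact domains. It uses $O(k\kappa)$ queries, where the kissing number $\kappa$ is exponential in $d$ for the Euclidean norm. A recent preprint [12] announces quasipolynomial reconstruction from nearest-neighbor queries.

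**Geometric Tools.** Mirror relations between sites are classical in recovering sites from a fully given Voronoi diagram [13, 14]. Random rays have been used to sample the walls of a diagram whose sites are known [15, 16]. We also use the cut-counting theorem of Karger and Stein [17]. Our new ingredient is the cut bound of Theorem 1, which makes rays sufficient when both the diagram and its sites are hidden.

## 3. Threat Model

**Target models.** The model stores distinct templates $w_1,\dots,w_k\in\mathbb R^d$, where $k,d\ge2$. On input $x$ it returns
$$\hat y(x)\in\arg\min_i\|x-w_i\|,$$
with ties broken arbitrarily. For templates of equal norm, this is the cosine rule $\arg\max_i\langle w_i,x\rangle$.

**Attack goal.** The attacker wants every template, together with its label.

**Model knowledge.** The attacker knows $k$, $d$, and the bounds on the templates stated in each theorem. It may query any point of $\mathbb R^d$ and sees only the noiseless label. For templates of equal norm, labels are invariant under positive scaling, so queries on the unit sphere suffice.

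Queries are made in the embedding space. We do not address steering an unknown feature extractor to a chosen embedding, or turning a template into an image.

**Data knowledge.** Theorem 2 assumes that the attacker knows one template and its label, for example by being enrolled in the system. Theorem 3 assumes no known template. Neither uses public data or a distributional assumption.

## 4. Algorithm Design

### 4.1. Problem Formulation

Set $q_{ii}=0$ and, for $l\ne i$,
$$q_{il}=\frac{2(w_l-w_i)}{\|w_l-w_i\|^2}.$$
A point $x$ is strictly closer to $w_l$ than to $w_i$ exactly when $\langle q_{il},x-w_i\rangle>1$. The closed cell of class $i$ is therefore
$$C_i=\{x:\langle q_{il},x-w_i\rangle\le1\text{ for all }l\}.\tag{1}$$

For a direction $g$, define
$$\operatorname{next}_g(i)=\arg\max_l\,\langle q_{il},g\rangle .$$
For fixed $i$ the vectors $q_{il}$ are distinct, so the maximizer is unique for almost every $g$. If it is $i$, the ray from $w_i$ in direction $g$ never leaves $C_i$. If it is $j\ne i$, the ray leaves through the *wall* $C_i\cap C_j$. For $i\ne j$, write
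$$\omega_{ij}=\Pr_{g\sim N(0,I_d)}\big[\operatorname{next}_g(i)=j\big].$$

### 4.2. Reflect-MI Algorithm

For a failure probability $\delta\in(0,1/2]$, put
$$m=\lceil 8\ln k+2\ln(4/\delta)\rceil .\tag{2}$$

**Algorithm 1 (Reflect-MI).** *Input:* the label oracle and the template $w_1$.

1. Set $\hat w_1=w_1$ and put label $1$ in a queue.
2. While the queue is nonempty, remove a label $i$ and repeat the following $m$ times.
   - Draw $g\sim N(0,I_d)$. Use bisection to find where the ray from $\hat w_i$ in direction $g$ leaves class $i$.
   - If it leaves, query the label $j$ just beyond the exit.
   - If $j$ is new, measure the wall with $d$ nearby rays. Let $\hat w_j$ be the reflection of $\hat w_i$ in the wall, and add $j$ to the queue.
3. Output the vectors $\hat w_i$.

Appendix B specifies the numerical tolerances.

### 4.3. Attack Justification

The first theorem shows that no group of classes can hide from the others.

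**Theorem 1.** *For any distinct $w_1,\dots,w_k\in\mathbb R^d$, we have $\omega_{ij}=\omega_{ji}$ for all $i\ne j$. Moreover, every nonempty proper subset $S$ of the labels satisfies*
$$\omega(S):=\sum_{i\in S}\sum_{j\notin S}\omega_{ij}\ \ge\ \frac12 .$$

Two templates already attain the constant. The bound does not depend on the dimension, the number of classes, or the volumes of the cells. It leads to our main recovery guarantee.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$. Suppose that $\|w_i\|\le1$ for all $i$, that $\|w_i-w_j\|\ge\gamma$ for $i\ne j$, and that $w_1$ is known. With probability at least $1-\delta$, Reflect-MI outputs vectors satisfying $\|\hat w_i-w_i\|\le\varepsilon$ for every $i$. It uses*
$$O\!\left(k\Big(d+\log\frac k\delta\Big)\log\frac{kd}{\gamma\varepsilon\delta}\right)$$
*label queries and $O(d)$ arithmetic operations per query.*

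Templates on a known grid can thus be recovered exactly by rounding.

Without a known template, some ambiguity is unavoidable. For example, two classes reveal only their bisecting hyperplane. Under a general-position assumption, we still recover everything that the cells determine.

**Theorem 3.** *Suppose that the templates have integer coordinates of absolute value at most $2^B$, with no three on a line and no four on a circle. There is a randomized label-only algorithm that needs no known template and runs in time $\operatorname{poly}(k,d,B,\log(1/\delta))$. With probability at least $1-\delta$, it outputs points $v_1,\dots,v_k$ whose cells are exactly $C_1,\dots,C_k$. In that event:*

1. *If the templates lie on no common sphere or hyperplane, then $v_i=w_i$ for all $i$.*
2. *If they have equal norms and lie on no common hyperplane, then $v_i/\|v_i\|=w_i/\|w_i\|$ for all $i$.*

The proofs are in Appendices A–C.

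## 5. Evaluation

Our evaluation is theoretical. We ask what the method gives for the stronger oracle of earlier work, whether its query cost can be reduced, and whether it extends to broader classes of models.

### 5.1. Nearest-Neighbor Queries

**Theorem 4.** *Let $H$ be a fixed nonempty set of at most $k$ points. Suppose that each query returns a nearest point of $H$, with arbitrary tie-breaking. A randomized adaptive algorithm recovers $H$ exactly, with probability at least $1-\delta$, using:*

1. *$O(k\log(k/\delta))$ queries, if the points and queries are unit vectors in $\mathbb R^d$, handled in exact real arithmetic;*
2. *$O(k^2d^3\log(k/\delta))$ queries, if the points and queries lie in $\{0,1\}^d$ with Hamming distance.*

The first bound needs no separation or general position. It is optimal up to its logarithmic factor, because each answer reveals only one point. Both algorithms may use many rounds of adaptivity. The proof is in Appendix D.

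### 5.2. Limits of Label-Only Inversion

**Proposition 5.** *Consider randomized label-only algorithms that succeed with probability at least $1/2$ on every instance.*

1. *In the setting of Theorem 2, with $\gamma=1/(3k)$ and $\varepsilon<\gamma/3$, the number of queries must be at least*
$$\frac{(k-1)\,d\,\log_2(\gamma/(3\varepsilon))-1}{\log_2k}.$$
2. *For linear classifiers with weight vectors of unequal norms, exact recovery of the decision regions can require $2^{d-1}-1$ queries. This holds with $2d+1$ classes and all but one weight vector known.*
3. *The same lower bound holds for nearest-template classifiers when templates may share a label. This holds with two labels, $2d+2$ templates, and all but one template known.*

For constant $\delta$, $d\ge\log k$ and sufficiently small $\varepsilon$, part 1 matches Theorem 2 within a factor $O(\log k)$. Parts 2 and 3 show that efficient exact recovery extends neither to all linear classifiers nor to arbitrary shared labels. The proof is in Appendix E.

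## 6. Conclusion

In our threat model, one known template exposes an entire nearest-template database through labels alone. The number of queries is close to the number needed just to describe the database. For integer templates in general position, the decision regions can be recovered efficiently without any known template. We leave open whether general position can be dropped in that case, and how much can be recovered through an unknown feature extractor.

# Appendix

## A. Connectivity of Random Rays

**Proof of Theorem 1.** Up to a null set of directions, $\operatorname{next}_g(i)=j$ exactly when the ray from $w_i$ in direction $g$ meets $C_i\cap C_j$. Reflection in the bisecting hyperplane of $w_i$ and $w_j$ exchanges the two templates and fixes $C_i\cap C_j$ pointwise. Its linear part therefore maps the directions that hit this wall from $w_i$ onto those that hit it from $w_j$. Gaussian measure is orthogonally invariant, so $\omega_{ij}=\omega_{ji}$.

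Now use the same direction $g$ at every template. Almost surely the heights $\langle w_i,g\rangle$ are distinct. Let $r$ be the highest label. For $i\ne r$ we have $\langle q_{ir},g\rangle>0$. Hence $j=\operatorname{next}_g(i)$ satisfies $\langle q_{ij},g\rangle>0$, so $j$ is higher than $i$. Following the arcs $i\to\operatorname{next}_g(i)$ from any label must therefore lead to $r$.

Start on the side of the cut that does not contain $r$. Some arc of the resulting path crosses the cut, so
$$\#\{\text{arcs from }S\text{ to }S^c\}+\#\{\text{arcs from }S^c\text{ to }S\}\ge1 .$$
Taking expectations gives $\omega(S)+\omega(S^c)\ge1$. The two terms are equal by symmetry. ∎

We use the following theorem of Karger and Stein [17]. *In an undirected graph on $k$ vertices with nonnegative weights and minimum cut weight $\lambda>0$, at most $k^{2\alpha}$ cuts have weight at most $\alpha\lambda$, for each integer $\alpha\ge1$.*

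**Lemma 6.** *Give each label $m$ independent Gaussian directions, with $m$ as in (2). Call $S$ closed if $\operatorname{next}_g(i)\in S$ for every $i\in S$ and every direction $g$ given to $i$. With probability at least $1-\delta/3$, no proper subset of the labels that contains $1$ is closed.*

*Proof.* A fixed set $S$ is closed with probability
$$\prod_{i\in S}\Big(1-\sum_{j\notin S}\omega_{ij}\Big)^m\le e^{-m\omega(S)}.$$
By Theorem 1, the weights $\omega_{ij}$ define an undirected graph with $\lambda\ge1/2$. Each cut has exactly one side containing $1$. Group the cuts by the integer $\alpha\ge1$ for which their weight lies in $[\alpha\lambda,(\alpha+1)\lambda)$. A union bound gives
$$\sum_{\alpha\ge1}k^{2(\alpha+1)}e^{-m\alpha/2}
\le\sum_{\alpha\ge1}(k^4e^{-m/2})^\alpha
\le\sum_{\alpha\ge1}(\delta/4)^\alpha\le\delta/3 .\qquad∎$$

## B. Inversion from One Template

**Proof of Theorem 2.** Set
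$$G=\sqrt{\frac{3kmd}{\delta}},\qquad
\eta=\frac{\gamma\delta}{3k^3m},\qquad
\xi=\min\Big\{\varepsilon,\frac{\eta\gamma^2}{64G}\Big\},\qquad
\tau=\frac{\eta\gamma}{32},\qquad
\beta=\frac{\tau\xi}{12k\sqrt d}.$$
We will use the identity
$$\Big\|\frac{2a}{\|a\|^2}-\frac{2b}{\|b\|^2}\Big\|=\frac{2\|a-b\|}{\|a\|\,\|b\|}.\tag{3}$$

**Good directions.** Draw all $km$ directions in advance. The hypotheses give $1\le\|q_{il}\|\le2/\gamma$ for $l\ne i$. Together with (3), they also give $\|q_{il}-q_{il'}\|\ge\gamma/2$ whenever $l\ne l'$. Bounding the Gaussian density, we obtain
$$\Pr\big[|\langle q_{il}-q_{il'},g\rangle|<\eta\big]\le2\eta/\gamma.\tag{4}$$
A union bound over at most $k^3m/2$ such events costs $\delta/3$. By Markov's inequality, the probability that some direction has norm above $G$ is also at most $\delta/3$.

Thus, with probability at least $1-\delta$, all these gaps are at least $\eta$, all directions have norm at most $G$, and the conclusion of Lemma 6 holds. Assume this from now on.

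**Rays from an approximate template.** Suppose that $y=\hat w_i$ satisfies $\|y-w_i\|\le\xi$. The inequalities (1) can be written as
$$\langle q'_l,x-y\rangle\le1,\qquad q'_l=\frac{q_{il}}{1-\langle q_{il},y-w_i\rangle}.$$
Since $|\langle q_{il},y-w_i\rangle|\le2\xi/\gamma\le1/2$, we have
$$\|q'_l-q_{il}\|\le\frac{8\xi}{\gamma^2}\le\frac{\eta}{8G},
\qquad \frac23\le\|q'_l\|\le\frac4\gamma\quad(l\ne i).$$

Let $g$ be a direction given to $i$, and let $j=\operatorname{next}_g(i)$. Replacing $q_{il}$ by $q'_l$ changes its inner product with $g$ by at most $\eta/8$. Replacing $g$ by $g+\tau e_s$, where $e_s$ is a coordinate vector, changes it by at most another $\eta/8$. Hence, for every $g'\in\{g,g+\tau e_1,\dots,g+\tau e_d\}$,
$$h(g'):=\max_l\langle q'_l,g'\rangle=\langle q'_j,g'\rangle\in[0,8G/\gamma].\tag{5}$$

The point $y+g'/t$ has label $i$ if $t>h(g')$, and another label if $0<t<h(g')$. Bisection in $t$ therefore gives an estimate $\hat h(g')$ with error at most $\beta\le\eta/8$. It uses $O(\log(G/(\gamma\beta)))$ queries.

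**Reading the next label.** If $j=i$, then $h(g)=0$. Otherwise $h(g)\ge7\eta/8$. So the algorithm correctly detects an exit by testing whether $\hat h(g)\ge\eta/2$.

In that case, take $t=\hat h(g)-\eta/4$. Then $h(g)-3\eta/8\le t<h(g)$, while $\langle q'_l,g\rangle\le h(g)-3\eta/4$ for all $l\ne j$. At the point $y+g/t$, the template $w_j$ is therefore strictly closer than $w_i$, and every other template is strictly farther. A query there returns $j$.

**Reflecting.** If $j$ is new, define
$$\hat q_s=\frac{\hat h(g+\tau e_s)-\hat h(g)}{\tau}\quad(1\le s\le d),\qquad
\hat w_j=y+\frac{2\hat q}{\|\hat q\|^2}.$$
By (5), $\|\hat q-q'_j\|\le2\beta\sqrt d/\tau=\xi/(6k)$. In particular, $\|\hat q\|\ge1/2$.

The point $y+2q'_j/\|q'_j\|^2$ is the exact reflection of $y$ in the bisector of $w_i$ and $w_j$. Its distance from $w_j$ is therefore $\|y-w_i\|$. Using (3), we get
$$\|\hat w_j-w_j\|\le\|\hat w_i-w_i\|+6\|\hat q-q'_j\|\le\|\hat w_i-w_i\|+\xi/k.$$
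Each discovered template is reached by at most $k-1$ reflections. By induction, all errors are at most $\xi\le\varepsilon$.

**Completion and cost.** When the queue empties, the discovered labels form a closed set containing $1$. By Lemma 6, this set contains every label. The algorithm performs at most $km+(k-1)d$ bisections and $km$ additional queries. Finally, $\log(G/(\gamma\beta))=O(\log(kd/(\gamma\varepsilon\delta)))$. ∎

## C. Inversion without a Known Template

**Proof of Theorem 3.** We recover the class scores on a common scale, construct stand-in templates for the classes found so far, and send rays from the stand-ins.

Call a rational object *short* if its bit length is polynomial in $k,d,B,\log(1/\delta)$. To *perturb* a short point $x$, add $(\theta,\theta^2,\dots,\theta^d)$ with $\theta=2^{-N}$. If $\ell$ is a nonzero short affine function, its value at the new point is a nonzero polynomial in $\theta$ with short coefficients. For a polynomially large $N$ depending only on the size bounds, this value is nonzero. It also has the sign of $\ell(x)$ whenever $\ell(x)\ne0$.

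Perturbations below are nested only to constant depth, and walls are stored with coprime integer coefficients. Bit lengths therefore do not grow from round to round.

Let $z_1$ be the perturbed origin, and call its label $1$. The scores
$$D_i(x)=\|x-w_1\|^2-\|x-w_i\|^2$$
are affine functions with short integer coefficients. The classifier maximizes them.

### C.1. Reading a wall

Given short points $y\in\operatorname{int}C_i$ and $y'$, we can decide whether $y'\in C_i$. If it is not, we can compute a positive multiple of $D_i-D_l$, for an $l$ whose bisector the segment from $y$ to $y'$ crosses first.

To do so, write
$$\frac{(D_i-D_l)(x)}{(D_i-D_l)(y)}=1-\langle q'_l,x-y\rangle\quad(l\ne i),\qquad q'_i=0,$$
and let $h(g)=\max_l\langle q'_l,g\rangle$. For short $g$, the value $h(g)$ is a short rational. Bisection as in Appendix B, followed by continued-fraction rounding [18], computes it exactly.

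We have $y'\in C_i$ exactly when $h(y'-y)\le1$. Otherwise, perturb $g=y'-y$. The maximizer becomes unique and is one of the original maximizers. Then $d$ difference quotients with a sufficiently small short step give its vector $q'_l$ exactly.

### C.2. Fixing a common scale

Put $M=d\,4^B$. Since $k\ge2$, one of the perturbed points $\pm Me_s$ has a label other than $1$. Call this point $z_2$.

For any three or four labels, let $\Psi(x)$ be the vector of differences between one of their scores and the others. The components of $\Psi$ are linearly independent affine functions. For three labels, even their linear parts are independent, since the templates are not collinear. For four labels, a dependence would give $a\ne0$ with
$$\sum a_i=0,\qquad\sum a_iw_i=0,\qquad\sum a_i\|w_i\|^2=0.$$
The four templates would be coplanar, and every $a_i$ would be nonzero because no three are collinear. Let $o$ be the center of the circle through three of them. Then $\sum a_i\|w_i-o\|^2=0$ would put the fourth on that circle, which is excluded.

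The values of each $\Psi$ therefore span its target space. Our perturbations thus make $\Psi(z_1)$ and $\Psi(z_2)$ linearly independent, so no three scores agree anywhere on the line through $z_1,z_2$. The segment from $z_1$ to $z_2$ leaves $C_1$ at a point shared with exactly one other cell. Read that cell's label just beyond the exit, and call it $2$.

Let $\rho_0$ be the greatest common divisor of the coefficients of $D_2$, so that $1\le\rho_0\le2^{B+2}$. Define
$$\phi_i(x)=D_i(x)/\rho_0=2\langle p_i,x\rangle-b_i,\qquad p_i=(w_i-w_1)/\rho_0 .$$
Call $i$ *located* once $\phi_i$ is known. We have $\phi_1=0$, and C.1 gives $\phi_2$. Thus labels $1$ and $2$ are located, although $\rho_0$ is unknown.

### C.3. Locating a class from one of its points

Suppose that a perturbed point $x$ has an unlocated label. Let $\Pi$ be the affine span of $z_1,z_2,x$.

For any four labels, perturbation makes $\Psi(z_1),\Psi(z_2),\Psi(x)$ independent. For any three, it makes the images of $z_2-z_1$ and $x-z_1$ under the linear part of $\Psi$ independent. Thus $\Pi$ is a plane on which no four scores agree at a point, and any three restricted scores have affinely independent gradients.

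The partition of $\Pi$ by the largest score is consequently dual to a regular triangulation of the convex hull of those gradients [19]. Cells correspond to vertices, walls to edges, and triple points to triangles. Labels $1,2$ span an edge, and the label of $x$ is a vertex.

We compute this planar partition as follows. Take a short square in $\Pi$ whose interior contains $z_1$ and all triple points. Given an interior point of a cell, start with the square and test each vertex of the current polygon using C.1. If a vertex is outside the cell, cut the polygon by the returned inequality. After at most $k-1$ cuts, the polygon equals the intersection of the cell with the square.

A small step across the midpoint of each wall gives the neighboring label and an interior point of its cell. Distinct bisectors of the current cell meet $\Pi$ in distinct lines, so this also assigns the correct label to the wall's inequality. Starting at $z_1$, we visit all the planar cells in polynomial time. For each wall, we obtain a positive multiple $\psi_{li}$ of $\phi_l-\phi_i$ on all of $\mathbb R^d$.

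If $i,j,l$ form a triangle and $i,j$ are located, solve
$$\phi_i+\alpha\psi_{li}=\phi_j+\alpha'\psi_{lj}.$$
The two functions $\psi$ have independent linear parts, so the solution is unique, and both sides equal $\phi_l$. The triangles of a triangulated convex polygon are connected through shared edges. Propagating from the edge $\{1,2\}$ therefore locates the label of $x$.

### C.4. Stand-in templates

Let $S$ be the set of located labels and $L=\operatorname{span}\{p_i:i\in S\}$. Consider the linear equations in $(c,\rho)$
$$b_i=2\langle c,p_i\rangle+\rho\|p_i\|^2\qquad(i\in S).\tag{6}$$
One solution is $(w_1,\rho_0)$. If the equations determine $\rho$, choose any short solution. Otherwise, choose a short solution with $\rho=2^{B+2}$. Set $v_i=c+\rho p_i$. Then
$$\|x-v_1\|^2-\|x-v_i\|^2=\rho\,\phi_i(x),$$
so $(v_i)_{i\in S}$ and $(w_i)_{i\in S}$ have the same Voronoi cells.

We can write $v_i=A(w_i)$ for a simple affine map $A$, which is used only in the analysis.

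- **If $\rho$ is determined,** then $A(x)=x+u$ for some $u\perp L$.
- **If $\rho$ is free,** then (6) has a short solution $(o,0)$, and $\phi_i(o)=0$ for all $i\in S$. Put $t=\rho/\rho_0\ge1$. The pair $(o+t(w_1-o),\rho)$ also solves (6). Hence $A(x)=o+t(x-o)+u$ for some $u\perp L$.

In both cases, $A$ maps each cell of the diagram of $S$ onto itself.

### C.5. Finding an unlocated class

Suppose that $S$ is not the full set of labels. Define
$$U=\Big\{x:\max_{j\notin S}\phi_j(x)>\max_{i\in S}\phi_i(x)\Big\}.$$
Query the perturbations of the following points:

1. $\pm Ma$, for each vector $a$ in a short integer basis of $L^\perp$.
2. The point $o$, if $\rho$ is free.
3. For each $i\in S$ and each of $\lceil2\ln(2k/\delta)\rceil$ fresh Gaussian directions, the point where the ray from $v_i$ leaves its cell in the diagram of $S$. If it never leaves, use a point beyond every bisector that the ray crosses.

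The directions are rounded to short rationals, so all these points can be chosen short. We claim that one of them lies in $U$ with probability at least $1-\delta/k$.

Suppose that some $p_j\notin L$. Then $\langle w_j-w_1,a\rangle$ is a nonzero integer for some basis vector $a$. At one of the points $\pm Ma$, we have $D_j-D_i\ge2M-d\,4^B>0$ for all $i\in S$. That point lies in $U$.

We may therefore assume that every $p_j$ lies in $L$. If $\rho$ is free, we may also assume $o\notin U$, so that $\phi_j(o)\le0$ for all $j$. Under these assumptions, $A(U)\subseteq U$. For a translation along $L^\perp$ this is immediate. In the free case it follows because, for $i\in S$,
$$(\phi_j-\phi_i)(Ax)=t(\phi_j-\phi_i)(x)-(t-1)\phi_j(o)\ge t(\phi_j-\phi_i)(x).$$

By Theorem 1, some sampled pair $(i,g)$ has $\operatorname{next}_g(i)\notin S$, except with probability $\delta/(2k)$. Apply the estimate (4) after scaling the templates into the unit ball. It shows that rounding to polynomially many bits preserves all the unique maximizers, except with a further probability $\delta/(2k)$.

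For this pair, the ray from the true template $w_i$ crosses an unlocated bisector strictly before any located one. Its exit point from the diagram of $S$ therefore lies in $U$. The map $A$ carries that point to the exit point of the ray from $v_i$, which also lies in $U$. If there is no exit, every sufficiently distant point on either ray lies in $U$. This proves the claim.

Perturbation preserves membership in $U$, so the corresponding query returns an unlocated label. We locate it by C.3 and begin a new round. After at most $k$ rounds of polynomial cost, all labels are located with probability at least $1-\delta$.

Output the stand-ins from C.4, which now have exactly the cells $C_i$. If the templates lie on no hyperplane, then $L=\mathbb R^d$ and $u=0$. If they also lie on no sphere, there is no equidistant point $o$, so $\rho$ is determined and $v_i=w_i$. If instead they have equal norms, then $o=0$ and $v_i=tw_i$. ∎

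## D. Nearest-Neighbor Queries

**Proof of Theorem 4, part 1.** Make one query to obtain a first point. For each discovered point $w_i$, process $m$ Gaussian directions as follows.

Given $g$, compute the exit point $y$ of the ray from the cell of $w_i$ in the diagram of the *discovered* points. Query $y/\|y\|$, or $g/\|g\|$ if there is no exit. These vectors are almost surely defined, and normalizing $y$ does not change its nearest points. If the answer is new, add it and repeat with the same direction.

Suppose that the answer is already known. If there was an exit, then $y\in C_i$, so $y$ is the true exit and $\operatorname{next}_g(i)$ is a discovered point. If there was no exit, then $w_i$ maximizes $\langle\cdot,g\rangle$ over $H$, so $\operatorname{next}_g(i)=i$.

The final set is therefore closed. By Lemma 6, it equals $H$ with probability at least $1-\delta$. Every query either discovers a point or finishes a direction, so there are at most $k+km$ queries. ∎

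**Proof of Theorem 4, part 2.** Make one query, and let $S$ denote the set of discovered points. Repeatedly choose $s\in S$ and $r\in\{1,\dots,d\}$ uniformly, and query a uniform point at distance $r$ from $s$.

Suppose that $w\in H\setminus S$, and define
$$X=\{x:\ 0<\operatorname{dist}(x,S)-\operatorname{dist}(x,w)\le2\}.$$
Every query in $X$ returns a new point.

Flip the coordinates of $w$ one at a time in a uniformly random order. The difference defining $X$ starts positive, ends negative, and changes by at most $2$ per step. The path therefore visits $X$. It visits a given point $x$ with probability $\binom d{\operatorname{dist}(x,w)}^{-1}$, so
$$\sum_{x\in X}\binom d{\operatorname{dist}(x,w)}^{-1}\ge1 .$$
Our query equals a given $x\in X$ with probability at least
$$\frac1{kd}\binom d{\operatorname{dist}(x,S)}^{-1}\ge\frac1{kd^3}\binom d{\operatorname{dist}(x,w)}^{-1}.$$
Each query thus discovers a point with probability at least $1/(kd^3)$. Stop after $\lceil kd^3\ln(k/\delta)\rceil$ consecutive failures. A union bound over at most $k$ stages completes the proof. ∎

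## E. Lower Bounds

**Proof of Proposition 5.** For part 1, fix $w_1=0$. For $i\ge2$, let $w_i$ range over a maximal $3\varepsilon$-separated subset of the ball of radius $\gamma$ centered at $3\gamma(i-1)e_1$. By a volume comparison, each subset has at least $(\gamma/(3\varepsilon))^d$ points. All resulting instances satisfy the hypotheses of Theorem 2, and no output is correct for two of them.

With its randomness fixed, an algorithm making $Q$ queries has at most $k^Q$ transcripts. Success with probability $1/2$ therefore requires
$$k^Q\ge\tfrac12\big(\gamma/(3\varepsilon)\big)^{d(k-1)}.$$

Parts 2 and 3 use the standard device of hiding one corner among exponentially many. Choose $\sigma\in\{-1,1\}^d$ uniformly.

For part 2, take the weight vectors $\pm(2d-1)e_s$ and $2\sigma$. Break ties by a fixed order with the last class losing. That class wins exactly when
$$2\langle\sigma,x\rangle>(2d-1)\|x\|_\infty.$$
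This holds at $x=\sigma$, and it forces $\sigma_sx_s>0$ for every $s$.

For part 3, give the origin one label, and give the templates $\pm2d\,e_s$ and $(2d-1)\sigma$ the other. Break ties in favor of the origin. Its region is the cube $[-d,d]^d$ with the corner
$$\langle\sigma,x\rangle>d^2-d/2$$
removed. This corner is nonempty, and all its points satisfy $\sigma_sx_s>0$ for every $s$.

In both constructions, the decision regions determine $\sigma$. Outside the orthant with sign pattern $\sigma$, the answers agree with those of a fixed classifier that does not depend on $\sigma$. An algorithm making $Q$ queries therefore identifies $\sigma$ with probability at most $(Q+1)2^{-d}$. Success with probability $1/2$ requires $Q\ge2^{d-1}-1$. ∎
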